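# The Price of Unknown Stationary Dependence in a Two-Sample Test for Equality of Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the power of Hotelling's test can be recovered from a few Gaussian subjects when the covariance between components depends only on their displacement. The covariance matrices are unknown and Toeplitz, with eigenvalues in $[1,\kappa]$. No smoothness or decay of correlations is assumed. A segment of $p$ components is tested within a record of $d$ components, using $N$ residual degrees of freedom. With known covariance, the smallest detectable squared Mahalanobis distance is of order $p^{1/2}$. We show that the price of not knowing it is a root of $\kappa$. For fixed $N\ge3$, large $p$, $3p\le d=O(p)$ and $2\le\kappa\le p^{(N-1)/2}$, the minimax separation lies between constant multiples of $(p/\log\kappa)^{1/2}\kappa^{1/(2N+1)}$ and $(p\log\kappa)^{1/2}\kappa^{1/(2N-1)}$. An explicit test of exact level attains the upper bound. For every fixed $N$, $p$ and $d$, we find the exact exponent as $\kappa\to\infty$: it is $0$, $1/(2N+1)$ or $1$. Finally, if $p\to\infty$ and $N(d-p+1)/(d\log\kappa)\to\infty$, the test asymptotically achieves the power of the known-covariance Hotelling test.

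**Keywords:** condition number; large $p$; minimax testing; Toeplitz covariance; two-sample

## 1 Introduction

Measurements taken along a chromosome or over time often number in the thousands, while the subjects number only a few. Hotelling's $T^2$ cannot then be computed, and its usual replacements give up its main advantage, which is sensitivity to small differences in directions where the noise is also small. If dependence is a function of displacement, each subject supplies as many measurements as the covariance matrix has parameters. One may therefore hope that a fixed number of subjects can restore this advantage. We determine how far that is true.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples in $\mathbb R^d$, with means $\mu_X,\mu_Y$ and covariance matrices $\Sigma_X,\Sigma_Y$. Let $\delta$ be the restriction of $\mu_X-\mu_Y$ to a given segment of $p$ consecutive components. We test $H_0:\delta=0$, leaving the means outside the segment unrestricted. The signal is measured by Hotelling's noncentrality
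$$\Delta^2=\delta^{\mathsf T}\{\operatorname{Cov}(\hat\delta)\}^{-1}\delta,$$
where $\hat\delta$ is the difference of the sample means on the segment. With known covariances, the detection boundary is $\Delta^2\asymp p^{1/2}$ (Ingster & Suslina (2003)).

Bai & Saranadasa (1996) and Chen & Qin (2010) avoided matrix inversion by summing squared differences. Gregory et al. (2015) introduced the generalized component test for ordered components and applied it to chromosomal segments within a longer record. They proposed that modeling dependence along the index should increase power. In their test, and in that of Hu et al. (2019), the ordering is used to estimate the variance of a componentwise sum. Such a sum does not adapt to the directions of low noise. If most eigenvalues are of order $\kappa$ and the signal lies along one of order 1, an unweighted sum of squares needs $\Delta^2$ of order $\kappa p^{1/2}$.

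Tests that use a precision matrix were studied by Hall & Jin (2010), Cai et al. (2014) and Chen et al. (2019). They take the matrix as known, or estimate it from a growing sample under bounded conditioning and sparsity or decay. Wang (2027) studied the cost of adjusting for unknown spikes, also with growing samples. Toeplitz matrices can be estimated accurately in spectral norm (Cai et al. (2013), Eldar et al. (2020)), but such bounds lose a power of $\kappa$ on inversion. Eldar et al. (2020, Section 2.5) leave Mahalanobis-type accuracy for ill-conditioned matrices as an open question. We know of no earlier determination of the price of unknown Toeplitz covariance in testing means with a fixed number of subjects.

Section 2 defines the test. Section 3 gives the minimax bounds, the exact exponent and the limiting power. Section 4 discusses what remains open, and the Appendix contains the proofs.

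## 2 Test Statistic

Put $Z_0=\{nm/(n+m)\}^{1/2}(\bar X-\bar Y)$ and $\Sigma=(m\Sigma_X+n\Sigma_Y)/(n+m)$. Under normality there are $N$ contrasts $Z_1,\dots,Z_N\sim\mathrm N_d(0,\Sigma)$, independent of each other and of $Z_0$.

- In the *pooled* problem, $\Sigma_X=\Sigma_Y$ is assumed. The Helmert contrasts of both samples give $N=n+m-2$.
- In the *unpooled* problem, we pair the Helmert contrasts of the two samples with weights $\{m/(n+m)\}^{1/2}$ and $\{n/(n+m)\}^{1/2}$, following Scheffé (1943). This gives $N=\min(n,m)-1$.

Let $\theta$ and $T$ be the mean and covariance of $Z_0$ on the segment, so that $\Delta^2=\theta^{\mathsf T}T^{-1}\theta$.

A record contains $L=d-p+1$ windows of length $p$. Choose $R\le N$. Let $S$ be the average of $zz^{\mathsf T}$ over the $2RL$ windows $z$ of $Z_1,\dots,Z_R$ and of their reversals. For $\tau>0$ put
$$B=S+\tau I.$$
The matrix $S$ is the forward–backward smoothed covariance of array processing (Shan et al. (1985), Pillai & Kwon (1989)). If $\Sigma$ is Toeplitz, then $ES=T$.

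Let $s=N-R$, and let $V_0,V_1,\dots,V_s$ be the restrictions of $Z_0,Z_{R+1},\dots,Z_N$ to the segment. Define
$$H_{ij}=V_i^{\mathsf T}B^{-1}V_j,\qquad 0\le i,j\le s .$$
The statistic is $H_{00}$. For $s\ge1$, the *smoothed Hotelling test* rejects when
$$P(u^{\mathsf T}Hu\ge H_{00}\mid H)\le\alpha,\tag{1}$$
where $u$ is uniform on the unit sphere of $\mathbb R^{s+1}$.

This is a rotation test (Langsrud (2005)); Wang (2027) also reserves contrasts for calibration. Under $H_0$ and given $B$, the law of $H$ is invariant under orthogonal conjugation. The probability in (1) is therefore uniformly distributed, and the level is exactly $\alpha$ for all Gaussian populations with nonsingular covariance. For $s=1$, rule (1) is
$$H_{00}-H_{11}\ge2\cot(\pi\alpha)\,|H_{01}|.\tag{2}$$

## 3 Main Results

The following conditions define the model.

**(C.1)** Both populations are Gaussian.

**(C.2)** $\Sigma_X$ and $\Sigma_Y$ are Toeplitz, with eigenvalues in $[1,\kappa]$, where $\kappa\ge2$.

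Each result holds for both the pooled and the unpooled problem, with the corresponding $N$. Let $\rho^*$ be the infimum of those $\rho$ for which some test of level $\alpha$ over this model has power at least $1-\beta$ whenever $\Delta^2\ge\rho$.

**Theorem 1** *Assume (C.1)–(C.2). Fix $N\ge3$, $\gamma\ge3$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. There are positive $c,C,p_0$, depending only on these numbers, such that for $p\ge p_0$, $3p\le d\le\gamma p$ and $\kappa\le p^{(N-1)/2}$,*
$$c\,(p/\log\kappa)^{1/2}\,\kappa^{1/(2N+1)}\;\le\;\rho^*\;\le\;C\,(p\log\kappa)^{1/2}\,\kappa^{1/(2N-1)} .$$
*The upper bound is attained by test (2) with $R=N-1$ and $\tau=1$, which does not use $\kappa$.*

**Remark 1** *With one additional contrast, test (2) matches the lower bound for all tests up to a factor of order $\log\kappa$. For five subjects per group in the pooled problem, the factor $\kappa$ paid by a sum of squares is replaced by $\kappa^{1/15}$, apart from constants and logarithms. No test can improve the exponent beyond $1/17$.*

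The next theorem identifies the exponent exactly, for every design.

**Theorem 2** *Assume (C.1)–(C.2). Fix $n,m$ with $N\ge1$, fix $d\ge p\ge1$, and put*
$$\psi=\begin{cases}0,&\lceil p/2\rceil\le N,\\[2pt] 1/(2N+1),&N<\lceil p/2\rceil\le NL,\\[2pt] 1,&NL<\lceil p/2\rceil.\end{cases}$$
*As $\kappa\to\infty$, there are tests of $H_0$ against $\Delta^2\ge\rho_\kappa$ whose maximal error probabilities both tend to zero if and only if $\rho_\kappa/\kappa^\psi\to\infty$. It suffices to reject for large $H_{00}$, with $R=N$ and $\tau=1$.*

**Remark 2** *The first case is the familiar halving of the required sample size by reversal symmetry (Nitzberg (1980); see also Fuhrmann & Miller (1988)). The other two show the role of the flanking components. If $d=p>2N$, stationarity does not improve the exponent at all. About $p/(2N)$ flanking components lower it from $1$ to $1/(2N+1)$, and further ones do not lower it again.*

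### 3.1 Technical Details

The exponent comes from clusters of nearly equal frequencies, as in super-resolution (Batenkov et al. (2020)). Consider sinusoids of amplitude $w\asymp\kappa^{1/2}$ with frequencies spaced by $\epsilon$. Their envelope has Taylor coefficients of sizes $w,w\epsilon,w\epsilon^2,\dots$. If $w\epsilon^{2N+1}\asymp1$, only $2N+1$ of these rise above the white noise.

With $2N$ sinusoids, the visible coefficients lie in a hyperplane. But the contrasts supply just $2N$ real coefficient vectors, and any $2N$ vectors lie in some hyperplane. The data cannot reveal the constraint. A mean difference that violates it can therefore hide at squared distance $(w\epsilon^{2N})^2\asymp\kappa^{1/(2N+1)}$.

The main work is to show that no spectrum has a worse exponent. For Theorem 1 we use a determinant identity, in the spirit of Mahler's (1968) treatment of Hermite–Padé approximation. It shows that the sinusoids which a filter can cancel from $2R$ given sequences have amplitudes in a set of small volume. This gives a distribution bound for the spectral estimator of Capon (1969), with no smoothness assumption. For Theorem 2 we use an exchange argument for Vandermonde determinants.

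### 3.2 Power of the Smoothed Hotelling Test

As $p\to\infty$, the known-covariance test based on $V_0^{\mathsf T}T^{-1}V_0$ has power $\Phi\{\Delta^2/(2p)^{1/2}-z_\alpha\}+o(1)$. A slowly growing sample recovers all of it.

**Theorem 3** *Assume (C.1)–(C.2), $p\to\infty$ and $NL/(d\log\kappa)\to\infty$. Take $R=\lceil N/2\rceil$ and $\tau=d/(NL)$. Uniformly over the model, test (1) has power at least*
$$\Phi\{\Delta^2/(2p)^{1/2}-z_\alpha\}-o(1).$$

Thus, when the flanks make up a fixed fraction of the record, $N/\log\kappa\to\infty$ suffices, however large $p$ is.

## 4 Conclusions

In the Gaussian Toeplitz model with enough flanking components, each additional subject takes a further root of the condition number. The test needs only one regularized matrix inversion and has exact level.

The upper and lower bounds in Theorem 1 do not coincide. They differ by a logarithm and by the one contrast reserved for calibration. Theorem 2 closes this gap only in fixed dimension. The power results also require normality, constant variance along the index, and a known lower bound on the eigenvalues, here normalized to 1. Heavy tails and heteroscedastic components, which Gregory et al. (2015) also consider, are not covered.

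## Appendix: Proofs of main results

Constants $c,C$ depend only on the quantities held fixed in the relevant theorem. We identify Hermitian matrices with their quadratic forms, and a filter $q\in\mathbb C^k$ with the function $q(x)=\sum_{j<k}q_je^{ijx}$. For $z=(z(0),\dots,z(d-1))$ put
$$(q\star z)(t)=\sum_jq_jz(t+j),\qquad 0\le t\le d-k.$$
Products of filters act by composition. With $e_x=(e^{ixt})_t$ we have $q\star e_x=q(x)e_x$. Let $S_k(q)$ be the average of $|(q\star z)(t)|^2$ over $t$ and over the $2R$ sequences $z$ formed by $Z_1,\dots,Z_R$ and their reversals. Thus $S_p=S$.

By Carathéodory's representation, $\Sigma=\int e_xe_x^*\,d\nu(x)$ for a symmetric measure $\nu$ on the circle, with at most $d$ atoms in $[0,\pi]$. Put $K(x)=e_x^*\Sigma^{-1}e_x$. Then
$$ES_k(q)=\int|q|^2d\nu,\qquad\int K\,d\nu=d,\qquad|q(x)|^2\le K(x)\int|q|^2d\nu .$$

Partition the circle into $d$ equal arcs $I$. For $\ell\le d$, the large sieve inequality (Montgomery & Vaughan (1973)) gives
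$$\sum_I\sup_{x\in I}\Big|\sum_{j<\ell}a_je^{ijx}\Big|^2\le Cd\sum_j|a_j|^2.\tag{A.1}$$
Let $b_x=\ell^{-1}(e^{-ijx})_{j<\ell}$, so that $|b_x(y)|\le b_x(x)=1$.

Finally, put $D=\theta^{\mathsf T}B^{-1}\theta$ and $F=\|B^{-1/2}TB^{-1/2}\|_F$. With $v=T^{-1}\theta$, the Cauchy–Schwarz inequality and $T\succeq I$ give
$$D\ge\Delta^4/B(v),\qquad B(v)\le S(v)+\tau\Delta^2,\qquad ES(v)=\Delta^2.\tag{A.2}$$

**Proof 1 (Upper Bound in Theorem 1)** Take $\ell=\lceil p/4\rceil$ and $k=p+\ell-1$, and define
$$\hat K(x)=\sup_{0\ne q\in\mathbb C^k}\frac{|q(x)|^2}{S_k(q)+\|q\|^2}.$$
Let $q\in\mathbb C^p$. Apply (A.1) to each block of $\ell$ consecutive entries of $q\star z$, and likewise to the coefficients of $q$. Summing over the blocks gives
$$\sum_I\sup_{x\in I}\{S_k(qb_x)+\|qb_x\|^2\}\le CB(q).$$
Also $|q(x)|^2\le\hat K(x)\{S_k(qb_x)+\|qb_x\|^2\}$.

Put $T_I(q)=\int_I|q|^2d\nu$ and $W_I=\int_I\hat K\,d\nu$. For $W_I>0$ let $P_I=B^{-1/2}T_IB^{-1/2}/W_I$. The two preceding inequalities show that $\|\sum_IP_I\|_{\rm op}\le C$ and $\operatorname{tr}P_I\le C$. Since $\operatorname{tr}(P_IP_J)\ge0$,
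$$F^2=\sum_{I,J}W_IW_J\operatorname{tr}(P_IP_J)\le\sum_IW_I^2\operatorname{tr}\Big(P_I\sum_JP_J\Big)\le C\sum_IW_I^2 .$$

Let $\Lambda_I=\int_IK\,d\nu$. Lemma 1 below gives $\sum_I\Lambda_I^2\le Cd\log\kappa$. Since $R\ge2$, integrating the tail bound in Lemma 2 and using Minkowski's inequality gives
$$(EW_I^2)^{1/2}\le C\kappa^{1/(2R+1)}\Lambda_I$$
for every arc on which $|\sin x|\ge1/p$. There are at most $C$ other arcs, and for them the same lemma gives $EW_I\le C\kappa^{1/R}\Lambda_I$. As $\kappa^{1/R}\le p^{1/2}$,
$$EF\le C(p\log\kappa)^{1/2}\kappa^{1/(2R+1)}+C\kappa^{1/R}\log\kappa\le C(p\log\kappa)^{1/2}\kappa^{1/(2N-1)} .$$

Given $B$, the variables $H_{00}-H_{11}-D$ and $H_{01}$ have mean zero and variance at most $C(F^2+FD)$. Hence (2) rejects with conditional probability at least $1-\beta/3$ when $D\ge C'F$. By (A.2) and Markov's inequality, $D\ge c\Delta^2$ and $F\le 3EF/\beta$ each hold with probability at least $1-\beta/3$. The upper bound follows. ∎

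**Lemma 1** *For every arc, $\Lambda_I\le C\log\kappa$, with an absolute constant $C$.*

**Proof 2 (Proof of Lemma 1)** Let $x_0$ be the center of $I$. On $I$ we have $|e_{x_0}^*e_x|\ge2d/\pi$, while $e_{x_0}^*\Sigma e_{x_0}\le\kappa d$. Hence $\nu(I)\le C\kappa/d$.

By Taylor's theorem, each $e_x$ with $x\in I$ is within $d^{1/2}\pi^j/j!$ of a fixed $j$-dimensional space $\mathcal V$. The matrix $\Sigma^{-1/2}\int_Ie_xe_x^*d\nu\,\Sigma^{-1/2}$ has trace $\Lambda_I$ and norm at most 1. Splitting its trace between $\Sigma^{-1/2}\mathcal V$ and the orthogonal complement gives $\Lambda_I\le j+C\kappa\pi^{2j}/(j!)^2$. Take $j=\lceil C\log\kappa\rceil$. ∎

**Lemma 2** *In the setting of Proof 1, for all $u>0$,*
$$P\{\hat K(x)>uK(x)\}\le C\kappa^{1/2}u^{-(M+1)/2}.$$
*Here one may take $M=2R$ if $|\sin x|\ge1/p$, and $M=2\lfloor R/2\rfloor$ for every $x$.*

The proof uses the following deterministic fact.

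**Lemma 3** *Let $k\le5p/4$, $3p\le d\le\gamma p$, $p\ge p_0(M)$ and $z_1,\dots,z_M\in\mathbb C^d$. For $a=0,\dots,M$, let $q_a\in\mathbb C^k$ satisfy $q_a(x)=1$ and $\|q_a\|\le\eta$. Suppose that the vectors*
$$E_{ai}=q_a\star z_i+\xi_{ai}e_x+\xi'_{ai}e_{-x}\in\mathbb C^{d-k+1},\qquad 1\le i\le M,$$
*have norm at most $\eta p^{1/2}$. If $|\sin x|\ge1/p$, or if every $\xi'_{ai}=0$, then*
$$|\det[1,\xi_{ai}]|\le Cp^{1/2}\eta^{M+1},$$
*where the matrix has rows $(1,\xi_{a1},\dots,\xi_{aM})$.*

**Proof 3 (Proof of Lemma 3)** Put $\tilde q_a(v)=\sum_jq_{aj}v^{k-1-j}$ and $z_i(v)=\sum_tz_i(t)v^t$. Write
$$\tilde q_az_i=P_{ai}+v^{k-1}Q_{ai},\qquad\deg P_{ai}\le k-2 .$$
The first $d-k+1$ coefficients of $Q_{ai}$ form $q_a\star z_i$.

Consider a minor of $[\tilde q_a,Q_{ai}]$ that contains the first column and $j$ others. Column operations show that it equals $v^{-j(k-1)}$ times the corresponding minor of $[\tilde q_a,-P_{ai}]$. It is therefore a polynomial of degree at most $k-1$.

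Now define
$$\mathcal D(v)=\det\Big[\tilde q_a,\ Q_{ai}+\frac{\xi_{ai}}{1-e^{ix}v}+\frac{\xi'_{ai}}{1-e^{-ix}v}\Big]=\sum_t\mathcal D_tv^t .$$
By multilinearity and Laplace expansion, $\mathcal D$ is a linear combination of the preceding minors multiplied by $(1-e^{ix}v)^{-j}(1-e^{-ix}v)^{-j'}$, with $j+j'\le M$. The only term with $j=M$ has numerator $\det[\tilde q_a(v),\xi_{ai}]$, and $\tilde q_a(e^{-ix})=e^{-ix(k-1)}$. Partial fractions give
$$\mathcal D_t=P_+(t)e^{ixt}+P_-(t)e^{-ixt},\qquad t\ge k .$$
Here $P_\pm$ are polynomials of degree at most $M-1$, and the coefficient of $t^{M-1}$ in $P_+$ has modulus $|\det[1,\xi_{ai}]|/(M-1)!$.

For $t\le d-k$, the coefficient $\mathcal D_t$ is a signed sum of $(M+1)!$ convolutions, each of one $\tilde q_a$ and $M$ of the $E_{ai}$. Use the $\ell^2$ norm for $\tilde q_a$ and one other factor, and the $\ell^1$ norm for the rest. This gives
$$|\mathcal D_t|\le C\eta^{M+1}p^{M-1/2}.$$

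Suppose $|\sin x|\ge1/p$. Put $h_0=\lfloor p/(4M)\rfloor$ and $h_1=\min\{\lfloor h_0/2\rfloor,\lfloor\pi/(2\tilde x)\rfloor\}$, where $\tilde x$ is the distance from $x$ to $\pi\mathbb Z$. Then $|\sin h_1x|\ge2c$, so one of $h=h_0$ and $h=h_0-h_1$ satisfies $|\sin hx|\ge c$.

Let $U$ shift a sequence by $h$. Apply $(U-e^{-ihx})^M(U-e^{ihx})^{M-1}$ to $(\mathcal D_t)$ at $t=k$. This involves only indices up to $k+p/2\le d-k$, and the result has modulus
$$|2\sin hx|^Mh^{M-1}|\det[1,\xi_{ai}]| .$$
Since $h\ge cp$, the bound follows. If every $\xi'_{ai}=0$, then $P_-=0$; take $h=h_0$ and omit the first operator. ∎

**Proof 4 (Proof of Lemma 2)** Put $\lambda=1/K(x)\le\kappa/d$. Then $\Sigma\succeq\lambda e_xe_x^*$, and hence $\Sigma\succeq\lambda\operatorname{Re}(e_xe_x^*)$. We may thus write
$$Z_i(t)=Z_i'(t)+\lambda^{1/2}(g_i\cos xt+g_i'\sin xt),$$
with standard normal $g_i,g_i'$ independent of the $Z_i'$. Condition on the $Z_i'$. The coefficients of $e_x$ added to $Z_i'$ and to its reversal are $\lambda^{1/2}(g_i\mp \mathrm i g_i')/2$, up to fixed unit factors. So the vector of these $M=2R$ coefficients is $\lambda^{1/2}Ag$, where $g\sim\mathrm N_M(0,I)$ and $|\det A|\ge c$.

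Let $\Omega$ be the set of $g$ for which $\hat K(x)>uK(x)$. Each $g\in\Omega$ admits a filter with $q(x)=1$ and $S_k(q)+\|q\|^2<\lambda/u$. Apply Lemma 3 with $\eta=C(\lambda/u)^{1/2}$. Any $M+1$ points $g^{(a)}\in\Omega$ then satisfy
$$|\det[1,g^{(a)}]|\le C(p\lambda)^{1/2}u^{-(M+1)/2}.$$
If $\Omega$ lies in a hyperplane, it is a null set. Otherwise choose points attaining at least half the supremum of this determinant. By Cramer's rule, all points of $\Omega$ have barycentric coordinates bounded by 2 in absolute value. The volume of $\Omega$, and hence its Gaussian measure, is at most $C\kappa^{1/2}u^{-(M+1)/2}$.

For general $x$, pair the contrasts. The vector $Z_1+\mathrm iZ_2$ is circular complex Gaussian with covariance $2\Sigma$. It is the sum of $\lambda^{1/2}(g+\mathrm ig')e_x$ and an independent vector. Its conjugate reversal contains $\lambda^{1/2}(g-\mathrm ig')e_x$, up to a unit factor. We obtain $M=2\lfloor R/2\rfloor$ sequences with no added $e_{-x}$ term, and the same argument applies. ∎

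**Proof 5 (Lower Bound in Theorem 1)**

*Reduction.* It suffices to treat the experiment $(Z_0,\dots,Z_N)$. In the pooled problem, give the expectation of the grand mean the prior $\mathrm N\{0,(\kappa I-\Sigma)/(n+m)\}$. The grand mean is then independent of everything else. In the unpooled problem with $n\le m$, set $\mu_Y=0$ and $\Sigma_Y=I$. The $X$ sample is then equivalent to such an experiment with covariance $\Sigma_X$, and $\Delta^2$ is at least half the noncentrality of that experiment.

*The priors.* Put $r=2N$, $h=\lfloor p/(r+1)\rfloor$ and $\omega_j=2\pi j/h$ for $1\le j<h/2$. There are $J\asymp p$ such indices, which we call cells. Place the origin of $t$ at the start of the segment. For complex arrays $f=(f_{jl})_{l\ge0}$ define
$$(\Psi f)(t)=h^{-1/2}\operatorname{Re}\sum_{j,l}f_{jl}\,e^{i\omega_jt}\frac{(it/h)^l}{l!}.$$
Fourier orthogonality, $d\le Ch$ and the Cauchy–Schwarz inequality give
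$$\|\Psi f\|^2\le C_0\sum_{j,l}|f_{jl}|^2/l!\,.\tag{A.3}$$
If $f_{jl}=0$ for $l>r$, the restriction of $\Psi f$ to the segment has norm at least $c\|f\|$. Indeed, on each residue class modulo $h$ it is a polynomial in $t/h$ of degree at most $r$, observed at $r+1$ or more points with unit spacing.

Give each cell nodes $x_0,\dots,x_r$ and amplitudes $a_0,\dots,a_r$. Let each noise vector be standard white noise plus
$$wh^{-1/2}\operatorname{Re}\sum_j\sum_{b=0}^ra_{jb}g_{jb}e^{i(\omega_j+\epsilon x_{jb}/h)t}=\Psi\big((w\epsilon^lm_{jl})\big),\qquad m_{jl}=\sum_ba_{jb}g_{jb}x_{jb}^l .$$
The $g_{jb}$ have independent standard normal real and imaginary parts. There are two kinds of cell.

- An *inert* cell has $x_b=b$ and $a_b=A_0$, a large constant.
- An *active* cell has $x_0=0$ and $a_0=\epsilon$. For $b\ge1$, it has $a_b=1$ and $x_b$ independently uniform on $[b,b+1/2]$. In $Z_0$ only, an independent $\zeta_j$, uniform on $[1,2]+i[1,2]$, is added to $m_{jr}$. These additions form the mean of $Z_0$.

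For $\epsilon\le1$, the covariance is Toeplitz and, by (A.3), has eigenvalues in $[1,1+C_1w^2]$, where $C_1$ depends on $A_0$. Set $w^2=(\kappa-1)/C_1$ and $w\epsilon^{r+1}=c_0$. The small constant $c_0$ is chosen after $A_0$, and in particular so that $\epsilon\le1$. Then $\epsilon^{-2}\asymp\kappa^{1/(2N+1)}$.

Under the null all cells are inert. Under the alternative each is independently active with probability $\eta=c_1(J\log\kappa)^{-1/2}$.

*One cell.* By (A.3), the white noise can be written as $\Psi(\varepsilon)$ plus an independent Gaussian remainder. Here $\varepsilon_{jl}=0$ for $l\le r$, and for $l>r$ its real and imaginary parts are independent $\mathrm N(0,l!/C_0)$. The data are therefore a fixed randomization of independent cell variables. These consist of the *low part* $(m_0,\dots,m_r)$ and the *high part* $(w\epsilon^lm_l+\varepsilon_l)_{l>r}$, for each of the $N+1$ vectors.

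Separating real and imaginary parts gives $r+2$ real channels. Let $V$ collect their low parts, with density $f_0$ in an inert cell and $f_1$ in an active one. Given the nodes and $\zeta$, the vector $V$ determines the $a_bg_b$ through a Vandermonde system with bounded inverse. The high part is then Gaussian with fixed covariance. Its mean has squared standardized norm at most $Cc_0^2(1+\|V\|^2)$. By convexity, the chi-squared divergence of an active cell from an inert one satisfies
$$1+\chi^2\le\int\frac{f_1^2}{f_0}\exp\{Cc_0^2(1+\|V\|^2)\}\,dV.\tag{A.4}$$
Also $f_0(V)\ge c(A_0)\exp(-C\|V\|^2/A_0^2)$.

In an active cell write $\prod_{b=1}^r(y-x_b)=\sum_{l\le r}\pi_ly^l$. The vector $\pi=(\pi_0,\dots,\pi_{r-1})$ is bounded, has $|\pi_0|\ge1$, and has a bounded density because the nodes are separated. In a channel without $\zeta$, with $U=(m_0,\dots,m_{r-1})$,
$$m_r+\pi^{\mathsf T}U=\epsilon\pi_0g_0.\tag{A.5}$$
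The map $(g_0,\dots,g_r)\mapsto(U,\pi_0g_0)$ and its inverse are uniformly bounded. Given the nodes, the channel density is therefore at most
$$C\exp\{-c(\|U\|^2+m_r^2)\}\cdot\epsilon^{-1}\exp\{-c(m_r+\pi^{\mathsf T}U)^2/\epsilon^2\}.$$
In the two channels of $Z_0$, averaging over $\zeta$ replaces the second factor by a constant. Let $G$ be the $r\times r$ matrix whose rows are the vectors $U$ of the other channels. Averaging over $\pi$ gives
$$f_1(V)\le Ce^{-c\|V\|^2}\min(\epsilon^{-r},|\det G|^{-1}).$$

Given the nodes, $|\det G|$ is a constant bounded away from zero times a product of independent $\chi_1,\dots,\chi_r$ variables. Hence $P(|\det G|\le t)\le Ct$. For $A_0$ large and $c_0$ small, (A.4) now yields
$$1+\chi^2\le C\,E\min(\epsilon^{-r},|\det G|^{-1})\le C\log\kappa .$$
The divergence for the whole experiment is at most $(1+C\eta^2\log\kappa)^J-1\le e^{Cc_1^2}-1$. This is arbitrarily small for small $c_1$.

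*The separation.* Suppose $J_1$ cells are active. Since $\Psi$ is bounded below on arrays supported in $l\le r$, there is a real $q$ supported on the segment, with $\|q\|^2\le CJ_1$, such that for these arrays
$$q^{\mathsf T}\Psi f=\operatorname{Re}\sum_{j\ \rm active}\ \sum_{l\le r}\pi_{jl}\,\epsilon^{r-l}f_{jl}.$$
Then $q^{\mathsf T}\theta\ge c_0J_1/\epsilon$. By (A.5), the terms with $l\le r$ contribute at most $CJ_1$ to the variance of $q^{\mathsf T}Z_0$. By (A.3), the remaining terms and the white noise contribute at most $C\|q\|^2$. Thus $\Delta^2\ge cJ_1\epsilon^{-2}$.

Since $\log\kappa\le N\log p$, we have $J\eta\to\infty$ uniformly as $p\to\infty$. So $J_1\ge J\eta/2$ with probability tending to one. For small $c_1$ and large $p$, every level $\alpha$ test therefore has power below $1-\beta$ at some alternative with $\Delta^2\ge c(p/\log\kappa)^{1/2}\kappa^{1/(2N+1)}$. ∎

**Proof 6 (Sufficiency in Theorem 2)** It is enough to prove, uniformly in $\Sigma$, that
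$$\operatorname{tr}(TB^{-1})=O_P(\kappa^\psi).\tag{A.6}$$
Then $H_{00}=O_P(\kappa^\psi)$ under $H_0$. Under the alternative, $H_{00}^{1/2}\ge D^{1/2}-O_P(\kappa^{\psi/2})$, and $\Delta^2/D=O_P(1)$ by (A.2). The threshold $(\rho_\kappa\kappa^\psi)^{1/2}$ therefore works.

For $\psi=1$, (A.6) follows from $B\succeq I$. Both $T$ and $B$ commute with reversal, so we may treat symmetric and antisymmetric filters separately. Fix one of these subspaces, of dimension $k\le\lceil p/2\rceil$. If $k\le N$, the first window alone contributes to $S$ a fixed multiple of a nonsingular Wishart matrix with scale $T$. This proves the case $\psi=0$.

Now suppose $k\le NL$. Write $\Sigma_{tt'}=\sum_{l\le d}\lambda_l\cos\{x_l(t-t')\}$, with $0\le\lambda_l\le\kappa$. For real $q$ in the subspace, $q(x)$ is a phase depending only on $x$, times $\varphi(x)f_q(\cos x)$. Here $\varphi$ is one of $1,\cos(x/2),\sin x,\sin(x/2)$, and $q\mapsto f_q$ is a linear bijection onto the polynomials of degree less than $k$. Define $u_l$ by $u_l^{\mathsf T}q=\lambda_l^{1/2}\varphi(x_l)f_q(\cos x_l)$. On the subspace,
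$$T=\sum_lu_lu_l^{\mathsf T},\qquad S(q)=(NL)^{-1}\Big\|\sum_l(u_l^{\mathsf T}q)y_l\Big\|^2 .$$
The $y_l\in\mathbb R^{NL}$ are independent centered Gaussian vectors with covariance $I_N\otimes\operatorname{Re}(e_{x_l}e_{x_l}^*)$, where $e_x$ now has length $L$.

For an index set $\mathcal S$, let $\Gamma(\mathcal S)$ be the Gram determinant of $(u_l)_{l\in\mathcal S}$. Let $Y(\mathcal S)$ be the expected Gram determinant of $\{(NL)^{-1/2}y_l\}_{l\in\mathcal S}$. In the Cauchy–Binet expansion, cross terms have mean zero by sign changes of the $y_l$. Hence
$$E\det B=\sum_{\mathcal S}Y(\mathcal S)\Gamma(\mathcal S),\qquad E(u_j^{\mathsf T}B^{-1}u_j\det B)=\sum_{\mathcal S\not\ni j}Y(\mathcal S)\Gamma(\mathcal S\cup j).\tag{A.7}$$
The second identity uses $u_j^{\mathsf T}B^{-1}u_j\det B=\det(B+u_ju_j^{\mathsf T})-\det B$. Only sets with $|\mathcal S|<k$ contribute to it.

For a list $A$ of points in the unit disc, let $\mathcal V(A)$ be the product of the squared pairwise distances. By Cauchy–Binet, the Gram determinant of the vectors $(1,a,a^2,\dots)$ of a fixed length, $a\in A$, is comparable to $\mathcal V(A)$ when $|A|$ does not exceed that length. Otherwise it is zero. With $\Pi=\prod_{l\in\mathcal S}|\cos x_j-\cos x_l|$, it follows that
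$$\Gamma(\mathcal S\cup j)\le C\kappa\,\Pi^2\,\Gamma(\mathcal S).\tag{A.8}$$

The quantity $Y(\mathcal S)$ is multilinear in the covariance matrices of the $y_l$. So it is a constant times the sum, over all assignments of each $l$ to one of $N$ lists and one of the two points $e^{\pm ix_l}$, of the product of the $N$ Gram determinants. Thus $Y(\mathcal S)$ is comparable to the maximum of $\prod_i\mathcal V(A_i)$ over assignments with all $|A_i|\le L$.

When $|\mathcal S|\le NL$, this size constraint costs only a constant. To see this, suppose $|A|>L>|A'|$ and $\mathcal V(A)>0$. Lagrange interpolation gives
$$\sum_{a\in A}a^{|A|-1-|A'|}\frac{\prod_{b\in A'}(a-b)}{\prod_{a'\in A\setminus a}(a-a')}=1 .$$
Some point can therefore be moved from $A$ to $A'$ at the cost of a factor at most $|A|^2$. A bounded number of moves enforces the constraint.

Take an unconstrained maximizer for $\mathcal S$. There are $2N$ ways to add $j$. The product of the resulting $2N$ multipliers is
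$$\prod_{l\in\mathcal S}|e^{ix_j}-e^{ix_l}|^2\,|e^{-ix_j}-e^{ix_l}|^2\ge\Pi^2 .$$
One multiplier is at least $\Pi^{1/N}$, so
$$Y(\mathcal S\cup j)\ge c\,\Pi^{1/N}Y(\mathcal S).\tag{A.9}$$
Since $\min(\kappa\Pi^2,\Pi^{-1/N})\le\kappa^{1/(2N+1)}$, (A.8) and (A.9) give
$$Y(\mathcal S)\Gamma(\mathcal S\cup j)\le C\kappa^{1/(2N+1)}\{Y(\mathcal S)\Gamma(\mathcal S)+Y(\mathcal S\cup j)\Gamma(\mathcal S\cup j)\}.$$
Summing in (A.7), we obtain
$$E\{\operatorname{tr}(TB^{-1})\det B\}\le C\kappa^{1/(2N+1)}E\det B .$$

Finally, $\det B$ is a nonnegative polynomial of degree at most $2k$ in Gaussian variables. The inequality of Carbery & Wright (2001) states that such a polynomial is below $t$ times its mean with probability at most $Ckt^{1/(2k)}$. This and Markov's inequality prove (A.6). ∎

**Proof 7 (Necessity in Theorem 2)** Use the reduction in Proof 5. For arbitrary fixed $M$, we construct priors with $\Delta^2\ge cM^2\kappa^\psi$ for large $\kappa$ that cannot be distinguished consistently. The constant $c$ does not depend on $M$. For $\psi=0$, take $\Sigma=I$ and a fixed shift.

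*The case $\psi=1/(2N+1)$.* Here $p\ge2N+1$. Put $w^2=(\kappa-1)/\{(N+1)d\}$ and $w\epsilon^{2N+1}=1$. Let each noise vector be standard white noise plus
$$w\sum_a\{g_a\cos(\epsilon x_at)+g_a'\sin(\epsilon x_at)\}=\sum_{l\le2N}(-1)^{\lfloor l/2\rfloor}\frac{w(\epsilon t)^l}{l!}\,m_l+O_P(1).$$
In this expansion $m_l=\sum_ag_ax_a^l$ for even $l$, and $m_l=\sum_ag_a'x_a^l$ for odd $l$.

Under the null, use the $N+1$ nodes $x_a=a$. Under the alternative, use $N$ independent nodes $x_a$ uniform on $[a,a+1/2]$. In $Z_0$, also add to $m_{2N}$ an independent $\zeta$ uniform on $[M,M+1]$. A filter of length $2N+1$ annihilates the $N$ sinusoids and tends to the $2N$th difference as $\epsilon\to0$. Hence
$$\Delta^2\ge c(Mw\epsilon^{2N})^2\ge cM^2\kappa^{1/(2N+1)}.$$

The joint law of all the $m_l$, $l\le2N$, does not depend on $\kappa$. Under the null it has a positive density. Under the alternative it is absolutely continuous, for the following reason. Given the nodes, $m_0,\dots,m_{2N-1}$ are nondegenerate Gaussian. The values of $m_{2N}$ in $Z_1,\dots,Z_N$ form the vector $-G\pi$. Here $G$ is the almost surely invertible $N\times N$ matrix of their lower even coefficients, and $\pi$, the vector of lower coefficients of $\prod_a(y-x_a^2)$, has a density. In $Z_0$, the variable $\zeta$ supplies a density for $m_{2N}$.

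Without the $O_P(1)$ term, the sum of the error probabilities is therefore bounded away from zero. That term shifts the white noise by a tight, independent vector. The experiments with and without it are mutually contiguous under each prior, so consistent testing remains impossible.

*The case $\psi=1$.* Put $j=\lceil p/2\rceil-1\ge NL$. Let $W_i$ be a sum of $j$ sinusoids with independent standard normal amplitudes. Their frequencies are common to all $i$ and independently uniform on $(0,\pi)$. If $p$ is even, add a standard normal constant to each $W_i$. The filter $q$ with zeros at these frequencies has length $p$, and the possible $W_i$ fill the kernel of $q\star:\mathbb R^d\to\mathbb R^L$.

The analytic map from frequencies and amplitudes to $(W_1,\dots,W_N)$ has a surjective differential somewhere. Indeed, amplitude derivatives span the product of the kernels. Moreover,
$$q\star\partial W_i/\partial x_a=-(\partial q/\partial x_a)\star W_i,$$
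which can be made any sinusoid of frequency $x_a$ by choosing the amplitudes. Allocate $L$ distinct frequencies to each $i$. The vectors $(\cos x_at)_{t<L}$ for these frequencies span $\mathbb R^L$, which proves the claim. By analyticity the differential is surjective almost everywhere, so $(W_1,\dots,W_N)$ has a density.

Place $q$ on the segment. Let $\zeta\sim\mathrm N_d(0,I)$ be conditioned on $|q^{\mathsf T}\zeta|\ge M\|q\|$, and put $w^2=(\kappa-1)/(pd)$. Under the alternative, the data are $w(W_0+\zeta,W_1,\dots,W_N)$ plus standard white noise, so $\Delta^2\ge M^2w^2$. Under the null, replace the vector in parentheses by a standard normal one. The two laws of this vector do not depend on $\kappa$ and are not mutually singular. Consistent testing is again impossible. ∎

**Proof 8 (Proof of Theorem 3)** The assumptions imply $s\to\infty$, $\tau\to0$ and $R/\log(\kappa/\tau)\to\infty$. Fix $0<\epsilon<1/4$, and take $\ell=\lceil\epsilon L\rceil$ and $k=p+2\ell-2$. On $\mathbb C^p$ define
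$$T_x(q)=\int|qb_x|^2d\nu,\qquad U_x(q)=\int|qb_x^2|^2d\nu,\qquad\hat U_x(q)=S_k(qb_x^2).$$
Then $E\hat U_x=U_x\preceq T_x$. By (A.1) and Lemma 1,
$$\operatorname{tr}(T_x^{-1}U_x)\le\int|b_x|^2K\,d\nu\le C(d/\ell)\log\kappa=o(R).$$

We use the following bound of Koltchinskii & Lounici (2017). Suppose a centered Gaussian vector has covariance of norm at most 1 and trace at most $t$. For $u\ge1$, the operator-norm error of the sample covariance of $R$ copies has $L^u$ norm at most $C[\{(t+u)/R\}^{1/2}+(t+u)/R]$. Complex vectors are handled through their real and imaginary parts.

The form $T_x^{-1/2}\hat U_xT_x^{-1/2}$ is an average of such sample covariances. Minkowski's inequality with $u=c_\epsilon R$, followed by Markov's inequality, shows that
$$\hat U_x\succeq U_x-\epsilon T_x$$
except on an event $\mathcal E_x$ of probability at most $e^{-c_\epsilon R}$.

Average over uniform $x$, writing $\langle\cdot\rangle$ for the average, and put $a=\|b_x^2\|^2\ge1/(2\ell)$. Fourier orthogonality gives
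$$\langle T_x\rangle=T/\ell,\qquad\langle U_x\rangle=aT,\qquad\langle\hat U_x\rangle\preceq aS/(1-2\epsilon).$$
Therefore $(1-2\epsilon)^2T\preceq B+\Xi$, where $\Xi=a^{-1}\langle U_x1_{\mathcal E_x}\rangle$. We have $0\preceq\Xi\preceq T$ and $E\|\Xi\|_F^2\le p\kappa^2e^{-c_\epsilon R}$. It follows that
$$(1-2\epsilon)^2F\le p^{1/2}+\|\Xi\|_F/\tau=p^{1/2}\{1+o_P(1)\}.$$
As $\epsilon$ is arbitrary, $F^2\le p+o_P(p)$.

Put $G=T^{1/2}B^{-1}T^{1/2}$, so that $\|G\|_F=F$. Each of $\operatorname{tr}(T^{-1}S)/p$ and $S(v)/\Delta^2$ is an average of $R$ independent variables with mean 1 and variance at most 2. Hence $\operatorname{tr}G^{-1}=p+o_P(p)$, and (A.2) gives $D\ge\Delta^2\{1-o_P(1)\}$. Since $\operatorname{tr}G+\operatorname{tr}G^{-1}\ge2p$,
$$\|G-I\|_F^2=F^2-2\operatorname{tr}G+p=o_P(p).$$

Condition on $B$, and pass to subsequences along which $D/(2p)^{1/2}\to t\in[0,\infty]$. Let $u,u'$ be independent uniform unit vectors in $\mathbb R^{s+1}$. Their first coordinates and their inner product tend to zero in probability.

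If $t<\infty$, then $u^{\mathsf T}Hu$ and $u'^{\mathsf T}Hu'$, centered by $\operatorname{tr}G$ and divided by $(2p)^{1/2}$, converge jointly to independent standard normals. The conditional distribution function of the first thus has mean tending to $\Phi$ and variance tending to zero at each point. The statistic $H_{00}$, standardized in the same way, converges to $\mathrm N(t,1)$. The power tends to $\Phi(t-z_\alpha)$.

If $t=\infty$, then $(H_{00}-\operatorname{tr}G)/D\to1$ and $(u^{\mathsf T}Hu-\operatorname{tr}G)/D\to0$ in probability, so the power tends to one. These conclusions hold along every sequence of parameters, which proves the uniform statement. ∎

## References

Bai Z, Saranadasa H. Effect of high dimension: by an example of a two sample problem. Statistica Sinica. 1996; 6:311–329.

Batenkov D, Demanet L, Goldman G, Yomdin Y. Conditioning of partial nonuniform Fourier matrices with clustered nodes. SIAM Journal on Matrix Analysis and Applications. 2020; 41:199–220.

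Cai TT, Liu W, Xia Y. Two-sample test of high dimensional means under dependence. J. R. Statist. Soc. B. 2014; 76:349–372.

Cai TT, Ren Z, Zhou HH. Optimal rates of convergence for estimating Toeplitz covariance matrices. Probability Theory and Related Fields. 2013; 156:101–143.

Capon J. High-resolution frequency-wavenumber spectrum analysis. Proceedings of the IEEE. 1969; 57:1408–1418.

Carbery A, Wright J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters. 2001; 8:233–248.

Chen SX, Li J, Zhong PS. Two-sample and ANOVA tests for high dimensional means. The Annals of Statistics. 2019; 47:1443–1474.

Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics. 2010; 38:808–835.

Eldar YC, Li J, Musco C, Musco C. Sample efficient Toeplitz covariance estimation. Proceedings of SODA. 2020; arXiv:1905.05643.

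Fuhrmann DR, Miller MI. On the existence of positive-definite maximum-likelihood estimates of structured covariance matrices. IEEE Transactions on Information Theory. 1988; 34:722–729.

Gregory KB, Carroll RJ, Baladandayuthapani V, Lahiri SN. A two-sample test for equality of means in high dimension. Journal of the American Statistical Association. 2015; 110:837–849.

Hall P, Jin J. Innovated higher criticism for detecting sparse signals in correlated noise. The Annals of Statistics. 2010; 38:1686–1732.

Hu Z, Tong T, Genton MG. Diagonal likelihood ratio test for equality of mean vectors in high-dimensional data. Biometrics. 2019; 75:256–267.

Ingster YI, Suslina IA. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer; New York: 2003.

Koltchinskii V, Lounici K. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli. 2017; 23:110–133.

Langsrud Ø. Rotation tests. Statistics and Computing. 2005; 15:53–60.

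Mahler K. Perfect systems. Compositio Mathematica. 1968; 19:95–166.

Montgomery HL, Vaughan RC. The large sieve. Mathematika. 1973; 20:119–134.

Nitzberg R. Application of maximum likelihood estimation of persymmetric covariance matrices to adaptive processing. IEEE Transactions on Aerospace and Electronic Systems. 1980; 16:124–127.

Pillai SU, Kwon BH. Forward/backward spatial smoothing techniques for coherent signal identification. IEEE Transactions on Acoustics, Speech, and Signal Processing. 1989; 37:8–15.

Scheffé H. On solutions of the Behrens–Fisher problem, based on the $t$-distribution. The Annals of Mathematical Statistics. 1943; 14:35–44.

Shan TJ, Wax M, Kailath T. On spatial smoothing for direction-of-arrival estimation of coherent signals. IEEE Transactions on Acoustics, Speech, and Signal Processing. 1985; 33:806–811.

Wang P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? 2027; arXiv:2612.45183.
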